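# One Linear Martingale Couples Warm-Started Oja to Pooled PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Start Oja's algorithm at the leading principal component of a discarded sample, and run it on new data with a harmonic step shifted by the old sample size. Anonymous (2026) proved that, in a Gaussian spiked model, the resulting path agrees to first order with anchored and pooled PCA at every prefix. That proof truncates and stops a nonlinear recursion in projective coordinates. Is this localization necessary? We show that it is not. After a deterministic rescaling, the unnormalized Oja iterate is a martingale. Two applications of one fourth-moment inequality give its expansion, and one eigenvector identity handles the pilot and both PCA paths. This proves every assertion of the theorem, with expected maximal squared projector distance $O(N^{-2})$ and risk remainder $O(N^{-3/2})$. The argument needs no tail bound, so it also covers non-Gaussian observations with finite eighth moments.

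## 1 Introduction

Why should a one-pass update reproduce a principal component computed from data it never sees? Anonymous (2026, Theorem 3.1) shows that it does when the covariance is a rank-one isotropic spike and the step size records how many observations produced the starting direction. The theorem couples Oja's algorithm (Oja, 1982), anchored PCA, and pooled PCA on the same observations. It also identifies their common risk and limit law.

The original proof, which is the only one we know, follows the ratio of the iterate's orthogonal and signal components. For Gaussian data this ratio has no second moment, and its recursion has a random denominator. Much of the proof is spent constructing a truncated, stopped process and showing that it usually equals the real one. We work with the vector itself, whose recursion is linear. The ratio appears only at the end, because part of the theorem is stated in terms of it.

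The ingredients have clear precedents. Jain et al. (2016) and Lunde et al. (2021) study Oja's iterate as a random matrix product. Pham & Rinaldo (2025) turn such a product into a martingale by dividing by its mean. Koltchinskii & Lounici (2016) use perturbation bounds that hold for perturbations of any size. Our contribution is to combine these ideas into a short, elementary proof of the full three-path theorem.

**Contributions.**

1. **A proof without localization.** We obtain a single unconditional expansion of all three unit-vector paths (Proposition 4.1). Each assertion of the theorem follows from it in a few lines. The only auxiliary results are two short lemmas, both proved here.
2. **Stronger conclusions from the same argument.** Every remainder has an explicit rate, Gaussianity can be replaced by a moment condition, and the growing-dimensional bound loses its logarithm (Corollaries 3.2 and 3.3).

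### 1.1 Paper organization

Section 2 fixes the setting and Section 3 states the results. Section 4 derives the exact identities behind the proof. Sections 5 and 6 cover earlier work and scope. Appendix A completes the proof of the theorem, and Appendix B proves the corollaries.

## 2 Warm-started streaming PCA

### 2.1 Model and historical state

Fix $d\ge2$ and a unit vector $v\in\mathbb R^d$. Write $P_a=aa^\top$ for a unit vector $a$, and put $P=P_v$ and $Q=I-P$. We index the $\nu$ historical observations as $X_{1-\nu},\dots,X_0$ and the $n$ new ones as $X_1,\dots,X_n$. With $N=\nu+n$, the assumptions are

$$X_i\overset{\rm iid}{\sim}N(0,\Sigma_v),\qquad \Sigma_v=\sigma^2I+\Delta P,\qquad \nu/N\to\rho\in(0,1). \tag{2.1}$$

The pair $(\sigma^2,\Delta)$ ranges over a compact subset of $(0,\infty)^2$. Set $\lambda_1=\sigma^2+\Delta$ and $m_k=\nu+k$. Unmarked norms are Euclidean or operator norms.

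Let $\mathrm{Top}_1$ be a measurable choice of unit leading eigenvector. The historical pilot is $u=\mathrm{Top}_1(\sum_{i\le0}X_iX_i^\top)$.

### 2.2 The three estimator paths

All paths begin at $w_0=q_0=\widetilde q_0=u$. For $1\le k\le n$ they are defined as follows.

**One-pass Oja.** For $N$ large enough that the steps are positive,

$$w_k=\frac{(I+\eta_kX_kX_k^\top)w_{k-1}}{\|(I+\eta_kX_kX_k^\top)w_{k-1}\|},\qquad \eta_k=\frac1{\Delta m_k-\lambda_1}. \tag{2.2}$$

**Anchored prefix PCA.** The old sample is represented by its projector:

$$q_k=\mathrm{Top}_1\Big(\frac1k\sum_{i=1}^kX_iX_i^\top+\frac{\nu\Delta}{k}P_u\Big). \tag{2.3}$$

**Pooled prefix PCA.** The old sample is used in full:

$$\widetilde q_k=\mathrm{Top}_1\Big(\frac1{m_k}\sum_{i=1-\nu}^kX_iX_i^\top\Big). \tag{2.4}$$

The loss of a unit vector $a$ is $L(P_a,P)=\frac12\|P_a-P\|_F^2=\|Qa\|^2$.

## 3 Uniform equivalence of the three paths

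Let the columns of $V_\perp$ be an orthonormal basis of $v^\perp$. The chart, scores, and influence path of Anonymous (2026) are

$$g_v(a)=\frac{V_\perp^\top a}{v^\top a},\qquad \xi_i=(v^\top X_i)V_\perp^\top X_i,\qquad Z_k=\frac{\nu}{m_k}g_v(u)+\frac1{\Delta m_k}\sum_{i=1}^k\xi_i,$$

with $g_v(a)=0$ when $v^\top a=0$. Put $\Gamma=\mathbb E\|\xi_1\|^2=(d-1)\lambda_1\sigma^2$.

**Theorem 3.1 (Prefix-path equivalence, with rates).** *Assume (2.1) with $d$ fixed. There are events $\mathcal G_N$ with $\mathbb P(\mathcal G_N^c)=O(N^{-2})$ such that, for all paths $a,b\in\{w,q,\widetilde q\}$,*

$$\mathbb E\Big[\max_{0\le k\le n}\|g_v(a_k)-Z_k\|^2\,\mathbf 1_{\mathcal G_N}\Big]=O(N^{-2}), \tag{3.1}$$

$$\mathbb E\max_{0\le k\le n}\|P_{a_k}-P_{b_k}\|_F^2=O(N^{-2}), \tag{3.2}$$

$$\max_{0\le k\le n}\Big|\mathbb EL(P_{a_k},P)-\frac{\Gamma}{\Delta^2(\nu+k)}\Big|=O(N^{-3/2}). \tag{3.3}$$

*These bounds are uniform in $v$ and over the compact parameter set. At the endpoint,*

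$$\sqrt N(P_{a_n}-P)\Rightarrow vG^\top+Gv^\top,\qquad G\sim N\Big(0,\frac{\lambda_1\sigma^2}{\Delta^2}Q\Big). \tag{3.4}$$

This contains Theorem 3.1 of Anonymous (2026). That statement has the same rate in (3.1) for $w$, and has $o(N^{-1})$ in (3.1) for $q$, in (3.2), and in (3.3).

### 3.1 Non-Gaussian data and growing dimension

**Corollary 3.2 (Eighth moments suffice).** *Replace the Gaussian law in (2.1) by any law with $\mathbb EX_1X_1^\top=\Sigma_v$ and $\mathbb E\|X_1\|^8\le K$. Theorem 3.1 holds with constants that also depend on $K$, with $\Gamma=\mathbb E\|\xi_1\|^2$, and with $G\sim N(0,\Delta^{-2}V_\perp\mathbb E[\xi_1\xi_1^\top]V_\perp^\top)$.*

In fixed dimension, this includes the sub-Gaussian extension left open in Section 8 of Anonymous (2026).

**Corollary 3.3 (Growing dimension).** *Assume (2.1) with $d=o(N)$. For large $N$, the left sides of (3.2) and (3.3) are at most $Cd^2/N^2$ and $C(d/N)^{3/2}$ respectively, where $C$ does not depend on $d$.*

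The earlier projector bound is $Cd(d+\log N)/N^2$ (Anonymous, 2026, Corollary 3.3).

## 4 Why no localization is needed

Define the iid centered noise matrices, their running average, and its tangent part:

$$M_i=\frac{X_iX_i^\top-\Sigma_v}{\Delta},\qquad H_k=\frac1{m_k}\sum_{i=1-\nu}^kM_i,\qquad J_k=QH_kv=\frac1{\Delta m_k}\sum_{i=1-\nu}^kV_\perp\xi_i. \tag{4.1}$$

For a random path $z=(z_k)_{0\le k\le n}$ of vectors or matrices, use the norm

$$[z]_p=\big(\mathbb E\max_k\|z_k\|^p\big)^{1/p}.$$

Put $\varepsilon=\sqrt{d/N}$. The letter $C$ denotes a constant depending only on $d$, $\rho$, and the parameter set.

Choose the signs of $u$, $q_k$, and $\widetilde q_k$ so that their inner products with $v$ are nonnegative. Reversing $u$ reverses every $w_k$, and Theorem 3.1 does not depend on signs, so this loses no generality.

**Proposition 4.1 (Common expansion).** *For all large $N$, each path $a\in\{w,q,\widetilde q\}$ satisfies*

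$$[a-v]_4\le C\varepsilon,\qquad [Qa-J]_2\le C\varepsilon^2. \tag{4.2}$$

Neither bound is restricted to a good event. They come from the following exact descriptions of the paths.

**Oja is a rescaled martingale.** Replace the random normalizer in (2.2) by the constant $1+\eta_k\lambda_1=\eta_k\Delta m_k$. Since $X_kX_k^\top-\lambda_1I=\Delta(M_k-Q)$, the resulting vectors satisfy

$$x_0=u,\qquad x_k=\frac{I+\eta_kX_kX_k^\top}{1+\eta_k\lambda_1}\,x_{k-1}=\Big(I-\frac Q{m_k}\Big)x_{k-1}+\frac{M_kx_{k-1}}{m_k}.$$

Each factor is positive definite, so $x_k\neq0$ and $w_k=x_k/\|x_k\|$. Now let

$$A_k=P+\frac{m_k}{\nu}Q.$$

Then $A_0=I$, $A_kv=v$, and $A_k(I-Q/m_k)=A_{k-1}$. Multiplying the recursion by $A_k$ and summing gives

$$A_k(x_k-v)=u-v+\sum_{i=1}^k\frac{A_i}{m_i}M_ix_{i-1}. \tag{4.3}$$

Apply $(\nu/m_k)Q$ to both sides and subtract $J_k$:

$$Qx_k-J_k=\frac\nu{m_k}\Big\{Qu-J_0+\sum_{i=1}^k\frac Q\nu M_i(x_{i-1}-v)\Big\}. \tag{4.4}$$

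Both sums are martingales whose deterministic coefficients have norm $1/\nu$. Such a sum is smaller than its input path by a factor of order $\varepsilon$. Thus (4.3) will show that $x-v$ has order $\varepsilon$, and then (4.4) will show that $Qx-J$ has order $\varepsilon^2$.

**Both PCA paths perturb the same projector.** The matrix in (2.4) equals $\sigma^2I+\Delta(P+H_k)$. The matrix in (2.3) equals $\sigma^2I+(\Delta m_k/k)(P+H_k')$, where

$$H_k'=H_k+\frac\nu{m_k}(P_u-P-H_0). \tag{4.5}$$

Hence $\widetilde q_k$ and $q_k$ are leading eigenvectors of $P+H_k$ and $P+H_k'$ respectively. Both statements also hold at $k=0$. In particular, the pilot is the first point of the pooled path and needs no separate analysis.

## 5 Related work

**The original proof.** The theorem, the step schedule with its telescoping weights, and the use of the pooled score average as a common reference are due to Anonymous (2026). Table 1 compares Appendix A of that paper with our argument. Both proofs absorb a small multiple of an unknown moment. Here that step takes one line and applies directly to the actual iterate.

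*Table 1: What each proof uses.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Pilot | Truncated chart, Wishart tail, moments through order six | Case $k=0$ of pooled PCA |
| Oja recursion | Rational, with martingale and second-order remainders | Linear, with one martingale remainder |
| Control of the iterates | Observation caps, stopped auxiliary process, bootstrap, exit probability | One absorption inequality |
| PCA paths | Local expansion, Davis–Kahan, Wishart event over all prefixes | One bound valid for every perturbation |
| Risk | Expansion of the loss in the chart, on and off a good event | $L=\lVert Qa\rVert^2$ and Cauchy–Schwarz |

**Random matrix products.** Jain et al. (2016) derive Oja error bounds from moments of the unnormalized product. Lunde et al. (2021) scale that product by its mean growth along $v$ and extract its linear term through a Hoeffding decomposition, for constant steps and a random start. Huang et al. (2022) split each factor into its mean and a centered fluctuation. Our Lemma A.1 is a weak form of the classical martingale moment inequality (Burkholder, 1973), proved by the kind of one-step recursion used in their Sections 4.4–4.5.

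The closest precedent for (4.3) is Pham & Rinaldo (2025), who multiply the product by the inverse of its mean and apply Doob's inequality. They obtain time-uniform concentration around the mean. The coupling with PCA needs the next order, which (4.4) supplies.

**Spectral perturbation.** Koltchinskii & Lounici (2016, Lemma 1) expand spectral projectors with a quadratic remainder and no smallness condition, using resolvents. Lemma A.2 is an eigenvector analogue for the matrix $P$, where the eigenvalue equation is enough. The limit law for pooled PCA is classical (Anderson, 1963).

**Higher-rank analyses.** Liang (2023) and Xu & Li (2026) linearize Oja's algorithm in tangent coordinates for general spectra and ranks. Pham et al. (2026) reduce higher-rank Oja to rank one in an exterior power and study averaged iterates. Their settings are broader than ours, and their targets are error bounds or inference relative to the population subspace.

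## 6 Limitations and extensions

The proof uses the isotropic spike to write the mean update as $I-Q/m_k$. It uses comparable sample sizes to make $\sqrt n/\nu$ of order $N^{-1/2}$. Both are hypotheses of the original theorem. We do not claim that eight moments are necessary in Corollary 3.2.

Anonymous (2026) also treats plug-in calibration, pseudocounts, the local minimax lower bound, and empirical flows. Those results are separate from its main theorem, and we do not reprove them.

## 7 Conclusion

Under the count-shifted harmonic schedule, the matrix $A_k$ removes the entire drift of the unnormalized Oja iterate. The remaining martingale has the same tangent part, to first order, as the perturbations that define anchored and pooled PCA. Comparing the three paths as vectors therefore proves their equivalence from moment bounds alone.

## A Proof of the main theorem

We take two standard results as known. The first is Doob's inequality, $\|\max_{k\le m}U_k\|_{L^4}\le\frac43\|U_m\|_{L^4}$ for a nonnegative submartingale $U$. The second is the iid central limit theorem, used with Slutsky's lemma. We also use that every unit vector $a$ satisfies

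$$1-v^\top a=\tfrac12\|a-v\|^2. \tag{A.1}$$

### A.1 Two elementary lemmas

**Lemma A.1 (Martingale maximum).** *Let $T_k=D_1+\dots+D_k$, where the $D_i$ are martingale differences in a Euclidean space with $\|D_i\|_{L^4}\le b$. Then $(\mathbb E\max_{k\le m}\|T_k\|^4)^{1/4}\le3b\sqrt m$.*

*Proof.* Square the identity $\|T_k\|^2=\|T_{k-1}\|^2+2\langle T_{k-1},D_k\rangle+\|D_k\|^2$. The term linear in $D_k$ has mean zero. With $s=\|T_{k-1}\|_{L^4}$, Hölder's inequality bounds the other terms and gives

$$\mathbb E\|T_k\|^4\le s^4+6s^2b^2+4sb^3+b^4\le(s^2+4b^2)^2.$$

By induction, $\|T_m\|_{L^4}^2\le4b^2m$. Apply Doob's inequality to $\|T_k\|$. □

**Lemma A.2 (Leading eigenvector).** *Let $H$ be any symmetric matrix, and let $a$ be a unit leading eigenvector of $P+H$ with $v^\top a\ge0$. Then*

$$\|a-v\|\le3\|H\|,\qquad\|Qa-QHv\|\le5\|H\|^2.$$

*Proof.* Write the leading eigenvalue as $1+\theta$. Its variational formula gives $|\theta|\le\|H\|$. The eigenvalue equation rearranges to

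$$Qa=Ha-\theta a,$$

so $\|Qa\|\le2\|H\|$. Since $0\le v^\top a\le1$, Equation (A.1) gives

$$\|a-v\|^2\le2\{1-(v^\top a)^2\}=2\|Qa\|^2\le8\|H\|^2.$$

Applying $Q$ to the eigenvalue equation gives $Qa-QHv=QH(a-v)-\theta Qa$, whose norm is at most $3\|H\|^2+2\|H\|^2$. □

### A.2 Proof of Proposition 4.1

**Moment inputs.** Let $\kappa=\sup_{\|y\|=1}\|M_1y\|_{L^4}$. In fixed dimension, $\mathbb E\|M_1\|_F^4\le C$. Since $m_k\ge\nu\asymp N$, we have

$$\kappa\sqrt n/\nu\le C\varepsilon,\qquad[H]_4\le C\varepsilon, \tag{A.2}$$

where the second bound is Lemma A.1 in the Frobenius norm.

**Pooled path and pilot.** Apply Lemma A.2 to each $H_k$:

$$[\widetilde q-v]_4\le3[H]_4\le C\varepsilon,\qquad[Q\widetilde q-J]_2\le5[H]_4^2\le C\varepsilon^2.$$

The case $k=0$ gives

$$\|u-v\|_{L^4}\le C\varepsilon,\qquad\|Qu-J_0\|_{L^2}\le C\varepsilon^2. \tag{A.3}$$

**Oja path.** Let $z$ be a vector path with $[z]_4<\infty$ such that $z_k$ depends only on $(X_i)_{i\le k}$. Let $B_i$ be deterministic matrices with $\|B_i\|\le1/\nu$. The matrix $M_i$ is centered and independent of the past, so the vectors $B_iM_iz_{i-1}$ are martingale differences with $L^4$ norm at most $\kappa[z]_4/\nu$. Lemma A.1 and (A.2) give

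$$\Big[\Big(\sum_{i=1}^kB_iM_iz_{i-1}\Big)_k\Big]_4\le C\varepsilon\,[z]_4. \tag{A.4}$$

Put $\delta=[x-v]_4$. It is finite, because each $x_k$ is a finite product of independent $L^4$ matrices applied to a unit vector. Since $\|A_ky\|\ge\|y\|$ for every $y$, applying (A.3) and (A.4) to (4.3) gives

$$\delta\le C\varepsilon+C\varepsilon(1+\delta).$$

For large $N$ the coefficient of $\delta$ on the right is at most $1/2$, so $\delta\le C\varepsilon$. Applying the same two bounds to (4.4) gives

$$[Qx-J]_2\le C\varepsilon^2+C\varepsilon\delta\le C\varepsilon^2.$$

It remains to normalize. We have $w_k-x_k=(1-\|x_k\|)w_k$ and $|1-\|x_k\||\le\|x_k-v\|$. Using $Qw_k=Q(w_k-v)$, it follows that

$$\|w_k-v\|\le2\|x_k-v\|,\qquad\|Qw_k-Qx_k\|\le2\|x_k-v\|^2.$$

Thus $[w-v]_4\le2\delta\le C\varepsilon$ and $[Qw-J]_2\le2\delta^2+[Qx-J]_2\le C\varepsilon^2$.

**Anchored path.** Since $\|P_u-P\|\le2\|u-v\|$, Equations (4.5), (A.2), and (A.3) give $[H']_4\le C\varepsilon$. By (4.5) and (A.1),

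$$\|QH_k'v-J_k\|=\frac\nu{m_k}\|(v^\top u)Qu-J_0\|\le\|Qu-J_0\|+\tfrac12\|u-v\|^2.$$

The right side does not depend on $k$, and its $L^2$ norm is at most $C\varepsilon^2$ by (A.3). Lemma A.2 applied to each $H_k'$ now gives (4.2) for $q$. □

### A.3 Proof of Theorem 3.1

Let $a$ and $b$ be any of the three paths. By (A.1), $a_k-v=Qa_k-\frac12\|a_k-v\|^2v$. Proposition 4.1 therefore gives

$$[a-v-J]_2\le C\varepsilon^2. \tag{A.5}$$

**Projectors.** We have $\|P_{a_k}-P_{b_k}\|_F\le2\|a_k-b_k\|$, and $[a-b]_2\le C\varepsilon^2$ by (A.5). This proves (3.2).

**Risk.** The vector $J_k$ is an average of $m_k$ iid centered terms, so $\mathbb E\|J_k\|^2=\Gamma/(\Delta^2m_k)$. Also $\|Qa_k\|\le\|a_k-v\|$ and $\|J_k\|\le\|H_k\|$. By Cauchy–Schwarz,

$$\big|\mathbb E\|Qa_k\|^2-\mathbb E\|J_k\|^2\big|\le[Qa-J]_2\,\big([a-v]_2+[H]_2\big)\le C\varepsilon^3.$$

Since $L(P_{a_k},P)=\|Qa_k\|^2$, this proves (3.3).

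**Endpoint limit.** The central limit theorem gives $\sqrt NJ_n\Rightarrow G$, a centered Gaussian vector with covariance $\Delta^{-2}V_\perp\mathbb E[\xi_1\xi_1^\top]V_\perp^\top$. Under (2.1), $v^\top X_1$ and $V_\perp^\top X_1$ are independent, so this covariance is $\lambda_1\sigma^2Q/\Delta^2$. By (A.5), the error $e=a_n-v$ also satisfies $\sqrt Ne\Rightarrow G$. The identity $P_{a_n}-P=ve^\top+ev^\top+ee^\top$ proves (3.4).

**Charts.** Let $\mathcal G_N$ be the event that all three paths stay within distance $1$ of $v$. Markov's inequality and (4.2) give $\mathbb P(\mathcal G_N^c)\le C\varepsilon^4=O(N^{-2})$. On $\mathcal G_N$, Equation (A.1) gives $v^\top a_k\ge1/2$ and

$$\|V_\perp g_v(a_k)-Qa_k\|=\frac{1-v^\top a_k}{v^\top a_k}\,\|Qa_k\|\le\|a_k-v\|^2.$$

Hence $[(V_\perp g_v(a)-J)\mathbf 1_{\mathcal G_N}]_2\le C\varepsilon^2$ by (4.2). Finally,

$$V_\perp Z_k-J_k=\frac\nu{m_k}\{V_\perp g_v(u)-J_0\},$$

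which is controlled by the case $k=0$ of the same bound. Since $V_\perp$ is an isometry, the triangle inequality proves (3.1). □

## B Proofs of the corollaries

**Proof of Corollary 3.2.** Appendix A uses Gaussianity only to bound $\mathbb E\|M_1\|_F^4$ and to evaluate $\mathbb E\xi_1\xi_1^\top$. The eighth-moment assumption supplies the bound, and the corollary leaves the covariance unevaluated. □

**Proof of Corollary 3.3.** Lemmas A.1 and A.2 have absolute constants, and $\varepsilon\to0$. The proofs of (3.2) and (3.3) therefore apply once (A.2) is verified with $C$ independent of $d$.

For a unit vector $y$,

$$\Delta\|M_1y\|_{L^4}\le\|X_1\|_{L^8}\|X_1^\top y\|_{L^8}+\lambda_1\le C\sqrt d,$$

which gives the first bound in (A.2).

For the second, let $W$ be the $N\times d$ standard Gaussian matrix with rows $X_i^\top\Sigma_v^{-1/2}$. Let $R$ be the largest distance of one of its singular values from $\sqrt N$. The standard bound for Gaussian matrices (Vershynin, 2012, Corollary 5.35) states that $\mathbb P(R>\sqrt d+t)\le2e^{-t^2/2}$ for all $t\ge0$. Hence $\|R\|_{L^8}\le C\sqrt d$. Moreover,

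$$\Big\|\sum_{i=1-\nu}^nM_i\Big\|\le\frac{\lambda_1}\Delta\|W^\top W-NI\|\le\frac{\lambda_1}\Delta\big(2\sqrt NR+R^2\big),$$

and the right side has $L^4$ norm at most $C\sqrt{dN}$. The operator norms of the partial sums form a submartingale, so Doob's inequality gives $[H]_4\le C\sqrt{dN}/\nu\le C\varepsilon$. □
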